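\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\mc}{\operatorname{mc}}

\begin{document}
\title{The Probability of Stability in Friend- and Enemy-oriented Hedonic Games with Strangers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Probability of Stability with Strangers}
\institute{}
\maketitle

\begin{abstract}
We ask how likely a partition is to be stable when strangers turn into friends or enemies independently at random.
We classify this problem for five stability notions in symmetric and asymmetric friend- and enemy-oriented games.
Of the twenty cases, seven are solvable exactly in polynomial time, seven more have an FPRAS when the probabilities are bounded away from $0$ and $1$, and six are NP-hard to approximate within an exponential factor.
The central hard case is a network reliability problem: for \emph{every} fixed rational arc probability $p\in(0,1)$, it is NP-hard to approximate the probability that a digraph stays strongly connected.
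In particular, counting strongly connected spanning subgraphs has no FPRAS unless $\mathrm{NP}=\mathrm{RP}$.
This case does have an FPRAS if strangers are mutual, $p\ge1/2$, and the known friendships in each coalition form logarithmically many weak components.
It remains hard under the first and last of these conditions when $p$ is a small constant.
\end{abstract}

\section{Introduction}

Whoever assigns new students to dormitories, or new employees to teams, has to group people who have never met.
Schlueter and Yokoo \cite{SY} model this with friend- and enemy-oriented hedonic games with strangers (FOHGS and EOHGS), in which some relations become friendship or enmity only after the partition is chosen.
They call a partition \emph{possibly} stable if some resolution of the strangers makes it stable, and \emph{necessarily} stable if every resolution does.

Their results show how far apart these notions are.
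Among complete strangers every partition is possibly stable, while a single pair of strangers can rule out necessary stability.
An organizer will therefore often face many partitions that might be stable and none that must be.
To choose among them, she needs to know how \emph{likely} each is to be stable.
Sampling gives this probability up to a small additive error whenever stability is easy to verify.
But the probability can be exponentially small, and comparing two partitions, or conditioning on stability, calls for a small relative error.

We determine when such an estimate can be computed.
Core and strict core stability are coNP-complete to verify even without strangers \cite{CCRS}, so in general their probabilities cannot be approximated efficiently unless $\mathrm{NP}=\mathrm{RP}$.
Table~\ref{tab} classifies the other five notions of \cite{SY}.
For five of the six hard cases we prove hardness at every fixed rational probability $p\in(0,1)$ common to all strangers.
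For the sixth we use two fixed probabilities.

\begin{table}[t]
\centering
\caption{Complexity of the probability of stability. P: exact in polynomial time. FPRAS: for probabilities bounded away from $0$ and $1$. Hard: NP-hard to approximate within $c^n$ for some $c>1$, at every fixed uniform rational $p\in(0,1)$, except that $\dagger$ uses two fixed probabilities.}
\label{tab}
\begin{tabular}{l|cc|cc}
 & \multicolumn{2}{c|}{FOHGS} & \multicolumn{2}{c}{EOHGS}\\
 & symmetric & asymmetric & symmetric & asymmetric\\\hline
Internal stability & FPRAS & Hard & P & P\\
Individual rationality & FPRAS & P & P & P\\
Nash stability & Hard & P & FPRAS & P\\
Individual stability & Hard & Hard & FPRAS & FPRAS\\
Contractual individual stability & FPRAS & Hard & FPRAS & Hard$^\dagger$
\end{tabular}
\end{table}

The entry of widest interest is internal stability in asymmetric FOHGS.
A coalition stays together exactly when its friendship digraph is strongly connected, so this entry is the \emph{strongly connected reliability} of a directed network.
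All-terminal, two-terminal and root-to-all reliability now each have an FPRAS \cite{GJ,FFG,CL}.
We prove that strongly connected reliability has none unless $\mathrm{NP}=\mathrm{RP}$, however close the fixed arc probability is to $1$, and even when all in- and out-degrees are at most two.
The difficulty also affects probabilities of constant size.
Given that a coalition stayed together, it is NP-hard to tell whether a particular friendship is almost certain or hardly more likely than it was beforehand.

That reduction uses agents who have an opinion of someone who has none of them.
We then turn to \emph{mutual} strangers, who form their two opinions independently, and here the value of $p$ matters.
For $p\ge1/2$ we approximate the probability of internal stability in time $3^k$ times a polynomial, where $k$ bounds the number of weak components of the known friendships in a coalition.
For small constant $p$ the problem is hard already when $k=1$.

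\section{Related Work}

Dimitrov et al.\ \cite{DBHS} introduced friend- and enemy-oriented games and showed that strongly connected components form a strictly core stable partition in the former.
Lemma~\ref{lem:strong} is a form of their observation.
Schlueter and Yokoo \cite{SY} added strangers, and showed that possible and necessary stability can be verified in polynomial time for all four individual-based notions.
In our terms, they decide whether the probability is positive and whether it is one.

Aziz et al.\ \cite{Aziz} studied stability probabilities for two-sided matching, and we borrow the question from them.
Trivedi and Hemachandra \cite{TH} consider core stability under noisy preferences.
Bullinger and Kraiczy \cite{BK} study the existence of stable partitions in large random games.
Our instances are worst-case, and only the strangers are random.

Guo and Jerrum \cite{GJ} gave an FPRAS for the probability that an undirected network stays connected.
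Feng, Fu and Guo \cite{FFG} gave one for the probability that one terminal reaches another.
Chen and Liu \cite{CL} gave an FPRAS for common bases of two matroids (see also \cite{OAI}).
They applied it to strong orientations and to the probability that a root reaches every vertex of a digraph.
Strongly connected reliability was studied by Brown and Li \cite{BL}.
If $p$ may be exponentially small, it detects Hamiltonian cycles and is plainly hard.
That argument says nothing about $p=1/2$ or $p=0.99$, and we know of no earlier hardness of approximation for such values.

Our algorithm for mutual strangers uses the theorem of Chen and Liu as a subroutine.
It also uses two ideas found in the work of Awan and Bernardi \cite{AB}: averaging a coloring polynomial over orientations, and evaluating it at $-1$ to detect totally cyclic digraphs.

\section{Preliminaries}

\begin{definition}[\cite{SY}]
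An instance $G=(N,F,E,S)$ has $n=|N|$ agents and divides the ordered pairs of distinct agents into known friendships $F$, enmities $E$ and \textbf{strangers} $S$.
A \textbf{resolution} turns each pair in $S$ into friendship or enmity.
We say that $i$ \textbf{likes} $j$ if $(i,j)$ is then a friendship.
In a coalition with $f$ agents she likes and $e$ other agents, an agent has utility $nf-e$ in a \textbf{FOHGS} and $f-ne$ in an \textbf{EOHGS}.
In a \textbf{symmetric} game, $F$, $E$, $S$ and all resolutions are symmetric.
General games are called \textbf{asymmetric}.
\end{definition}

\begin{definition}
Fix a resolution and a partition $\gamma$, and let $\gamma(i)$ be the coalition of $i$.
A \textbf{deviation} is a move of one agent $i$ to some $C\in\gamma\cup\{\emptyset\}$ that strictly raises her utility.
The partition is
\begin{itemize}
\item \textbf{individually rational (IR)} if there is no deviation to $\emptyset$;
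\item \textbf{Nash stable (NS)} if there is no deviation;
\item \textbf{individually stable (IS)} if there is no deviation in which all members of $C$ like $i$;
\item \textbf{contractually individually stable (CIS)} if there is no deviation in which all members of $C$ like $i$ and no member of $\gamma(i)$ does;
\item \textbf{internally stable (INS)} if no $C\in\gamma$ has a nonempty subset that all of the subset's members strictly prefer to $C$.
\end{itemize}
\end{definition}

\subsection{New Definitions and Tools}

\begin{definition}
Each $(i,j)\in S$ has a rational probability $p_{ij}\in(0,1)$ of becoming friendship, in which case we call it \textbf{open}.
These events are independent, except that in a symmetric game $(i,j)$ and $(j,i)$ share one coin.
The \textbf{stability probability} $P_X(G,\gamma)$ is the probability that $\gamma$ satisfies notion $X$.
The instance is \textbf{$p$-uniform} if every $p_{ij}$ equals $p$.
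\end{definition}

An \textbf{FPRAS} returns, with probability at least $3/4$, an estimate with relative error at most $\varepsilon$, in time polynomial in the input size and $1/\varepsilon$.
We call a quantity \textbf{inapproximable} if, for some constant $c>1$, estimating it within a factor $c^n$ is NP-hard.
Such a quantity has no FPRAS unless $\mathrm{NP}=\mathrm{RP}$.
We use the following known results.

\begin{description}
\item[(F1)] For fixed $\delta>0$, if the edges of a graph are kept independently with probabilities at least $\delta$, then the probability that the result is connected has an FPRAS \cite{GJ}.
\item[(F2)] In the same setting, so does the probability that no vertex is isolated \cite{LLZ}.
\item[(F3)] Given two matroids by independence oracles and positive rational weights on their common ground set, the sum over common bases of the product of the weights has an FPRAS. This is \cite[Theorem~1.6]{CL}, applied to basis polynomials with rescaled variables.
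\item[(F4)] There is $\varepsilon_0>0$ such that, for cubic graphs $H$ on $h$ vertices, it is NP-hard to estimate the maximum cut size $\mc(H)$ within an additive error $\varepsilon_0h$ \cite{AK,ALMSS}.
\end{description}

Throughout, $H$ is a cubic graph with $h$ vertices and $m=3h/2$ edges.
Our inapproximability proofs all end with the next lemma.

\begin{lemma}\label{lem:gap}
Let $B\ge1$ and $\theta$ be constants with $\theta^{\varepsilon_0}\ge2B$.
Suppose that from $H$ we can compute, in polynomial time, a number $Y>0$ and a pair $(G,\gamma)$ with $O(h)$ agents such that
\[
Y\theta^{\mc(H)}\le P_X(G,\gamma)\le B^h\,Y\theta^{\mc(H)}.
\]
Then $P_X$ is inapproximable on these instances.
\end{lemma}

\begin{proof}
Choose $c>1$ with $c^n\le2^h$.
An estimate $Z$ within a factor $c^n$ satisfies $|\log_\theta(Z/Y)-\mc(H)|\le h\log_\theta(2B)\le\varepsilon_0h$. \qed
\end{proof}

\section{Approximation of Stability Probabilities}

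\begin{theorem}\label{thm:main}
Table~\ref{tab} holds in the following sense.
\begin{enumerate}
\item The entries marked P can be computed exactly in polynomial time.
\item For each fixed $\delta>0$, the entries marked FPRAS have an FPRAS on instances with all $p_{ij}\in[\delta,1-\delta]$.
\item CIS in asymmetric EOHGS is inapproximable on instances that use two fixed probabilities. The other five entries marked Hard are inapproximable on $p$-uniform instances, for every fixed rational $p\in(0,1)$.
\end{enumerate}
\end{theorem}

The theorem combines Theorems~\ref{thm:ins} and~\ref{thm:ind} with Propositions~\ref{prop:cis} and~\ref{prop:easy}.
We begin with group deviations.
Let $D$ be the random digraph on $N$ with an arc $i\to j$ whenever $i$ likes $j$.
We abbreviate strongly connected to \emph{strong}.

\begin{lemma}\label{lem:strong}
In a FOHGS, $\gamma$ is INS if and only if $D[C]$ is strong for all $C\in\gamma$.
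\end{lemma}

\begin{proof}
If $D[C]$ is not strong, it has a nonempty proper subset $X$ with no arc to $C\setminus X$.
By leaving together, the members of $X$ each lose an enemy and no friend.
If $D[C]$ is strong, every nonempty proper subset has a member who loses a friend by leaving.
This costs her $n$, and she sheds fewer than $n$ enemies. \qed
\end{proof}

The same proof shows that $\{N\}$ is core stable, or strictly core stable, exactly when $D$ is strong.
The next theorem therefore covers those notions too, on instances where verification is easy.

\begin{theorem}\label{thm:ins}
For every fixed rational $p\in(0,1)$, the probability $P_{\mathrm{INS}}(G,\{N\})$ is inapproximable on $p$-uniform asymmetric FOHGS.
This holds even if $F=\emptyset$ and the digraph $(N,S)$ has in- and out-degrees at most two.
\end{theorem}

\begin{proof}
Introduce a Boolean \emph{left} variable for each vertex of $H$ and a \emph{right} variable for each edge, $\nu=5h/2$ variables in all.
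For each edge $e$, name its ends $a$ and $b$ and impose the constraints $\sigma_a=\sigma_e$ and $\sigma_b\ne\sigma_e$.
Let $\operatorname{sat}(\sigma)$ count the constraints satisfied by an assignment $\sigma$.
A suitable $\sigma_e$ satisfies both constraints of $e$ if $\sigma_a\ne\sigma_b$, and exactly one holds otherwise.
Hence $\max_\sigma\operatorname{sat}(\sigma)=m+\mc(H)$.

\emph{Construction.}
Let $K$ be a constant to be chosen later, and create a root agent $r$.
Each left variable has a start agent $x_0$ and two \emph{routes}, numbered $0$ and $1$.
Each route has its own agents $x_1,\dots,x_\ell$ and \emph{probes} $z_1,\dots,z_\ell$, where $\ell=3K$.
Its arcs, for $1\le j\le\ell$, are
\[
\begin{array}{ll}
\text{known friendships:}& r\to x_\ell,\quad x_j\to x_{j-1},\quad z_j\to x_j;\\
\text{strangers:}& x_{j-1}\to z_j\ \text{(the \emph{step} of $z_j$)},\quad x_\ell\to r\ \text{(the \emph{exit})}.
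\end{array}
\]
A route is \emph{open} if its exit and all its steps are open.
Each right variable has the same gadget with $\ell=2K$ and every arc reversed.

Consider a constraint between a left variable $a$ and a right variable $e$.
For each of its two satisfying pairs of values $(t,t')$, add $K$ stranger arcs, called \emph{links}, from probes on route $t'$ of $e$ to probes on route $t$ of $a$.
Left variables lie in three constraints and right variables in two, so we can use each probe exactly once.
There are $M=6Kh$ links.
All other relations are enmity.

\emph{When $D$ is strong.}
We claim that $D$ is strong if and only if
\begin{enumerate}
\item[(i)] every variable has an open route, and
\item[(ii)] for every link, the link is open or the steps of both its probes are open.
\end{enumerate}
Suppose that a left variable has no open route.
On each of its routes take the longest initial segment $x_0,z_1,x_1,\dots,z_j,x_j$ whose steps are open.
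Links only enter left gadgets, so no arc of $D$ leaves the union of the two segments, and $D$ is not strong.
Reversing arcs gives the same conclusion for right variables.
Next, a left probe can be entered only by its step or its link, and a right probe can be left only by its step or its link.
So (ii) is necessary as well.

Conversely, assume (i) and (ii).
In a left gadget, $r$ reaches every $x_j$ by known arcs.
Every agent of the gadget reaches $x_0$ by known arcs, and then reaches $r$ along an open route.
Dually, in a right gadget every $x_j$ reaches $r$, and $r$ reaches every agent.
By (ii), each left probe is entered from some $x_j$ or from a right probe, so $r$ reaches it.
Dually, each right probe reaches $r$.
This proves the claim.

\emph{The probability.}
For later use, let steps and exits be open with probability $\rho$ and links with probability $\tau$.
Here $\rho=\tau=p$.
Let $A_\sigma$ be the event that (ii) holds and all routes selected by $\sigma$ are open.
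By the claim, $D$ is strong exactly on $\bigcup_\sigma A_\sigma$.

The selected routes have $M$ steps and $\nu$ exits.
Given that these are open, the conditions in (ii) are independent.
A link with $j$ probes on unselected routes meets its condition with probability $g_j=\tau+(1-\tau)\rho^j$.
A satisfied constraint has $K$ links with $j=0$ and $K$ with $j=2$, and a violated one has $2K$ links with $j=1$.
Since $g_0=1$,
\begin{equation}\label{eq:A}
\Pr[A_\sigma]=\rho^{M+\nu}g_1^M\,\theta^{\operatorname{sat}(\sigma)},
\qquad
\theta=\Bigl(\frac{g_2}{g_1^2}\Bigr)^{K}\ge\bigl(1+\tau(1-\tau)(1-\rho)^2\bigr)^K.
\end{equation}
The inequality uses $g_2-g_1^2=\tau(1-\tau)(1-\rho)^2$ and $g_1\le1$.
The probability of the union lies between $\max_\sigma\Pr[A_\sigma]$ and $2^\nu\le6^h$ times that maximum.
For large $K$, Lemma~\ref{lem:gap} applies with $B=6$.

\emph{The restrictions.}
Replace $r$ by a directed cycle of known friendships with one agent per route, and attach each route to its own agent.
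This does not affect whether $D$ is strong, and all in- and out-degrees in $F\cup S$ are now at most two.
Then replace each known arc $i\to j$ by stranger arcs $i\to w\to j$ through a new agent $w$.
Both must be open for $D$ to be strong, so each replacement multiplies the probability by exactly $p^2$. \qed
\end{proof}

When $F=\emptyset$, the digraph $D$ is a random subgraph of $(N,S)$, and for $p=1/2$ all subgraphs are equally likely.

\begin{corollary}
For every fixed rational $p\in(0,1)$, strongly connected reliability is inapproximable on digraphs with in- and out-degrees at most two.
So is the number of strongly connected spanning subgraphs.
\end{corollary}

We next ask what can be learned from seeing that a coalition stayed together.
Let $e$ be a stranger arc with probability $p$.
Let $\pi$ be the probability that $D-e$ is not strong, given that $D$ is strong.
Since $D-e$ is independent of $e$,
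\begin{equation}\label{eq:post}
\Pr[e\text{ open}\mid D\text{ strong}]=\pi+(1-\pi)p=p+(1-p)\pi.
\end{equation}
This number always lies in $[p,1]$.
Even the two ends of that interval are hard to tell apart.

\begin{theorem}\label{thm:post}
Fix a rational $p\in(0,1)$ and $0<\eta<(1-p)/2$.
Given a $p$-uniform asymmetric FOHGS in which $\{N\}$ is possibly INS, and an arc $e\in S$, it is NP-hard under Turing reductions to distinguish whether $\Pr[e\text{ open}\mid\{N\}\text{ is INS}]$ is at most $p+\eta$ or at least $1-\eta$.
\end{theorem}

\begin{proof}
Take the construction of Theorem~\ref{thm:ins}, without the final restrictions.
We select one route for each variable in turn.
All probabilities are conditioned on $D$ being strong and on the routes selected so far being open.
The second condition is imposed by turning the arcs of those routes into known friendships.

Query the exit $e$ of route $0$ of the next variable.
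If the answer is ``high'', then $e$ is open with probability above $p+\eta$, so $\pi>\eta$ by \eqref{eq:post}.
By (i) and (ii), route $0$ is open whenever $D$ is strong and $D-e$ is not, and we select it.
If the answer is ``low'', then $e$ is closed with probability above $\eta$.
Route $1$ is open whenever that happens, and we select it.

In both cases the selected route is open with conditional probability above $\eta$.
Without conditioning, the final assignment $\sigma$ therefore satisfies
\[
\Pr[A_\sigma]\ge\eta^\nu\Pr[D\text{ strong}]\ge\eta^\nu\max_{\sigma'}\Pr[A_{\sigma'}].
\]
By \eqref{eq:A}, $\operatorname{sat}(\sigma)$ is within $\nu\log_\theta(1/\eta)$ of $m+\mc(H)$.
For large $K$ this error is at most $\varepsilon_0h$. \qed
\end{proof}

We now turn to deviations by single agents.
One construction handles all four hard friend-oriented cases.

\begin{theorem}\label{thm:ind}
For every fixed rational $p\in(0,1)$, the following are inapproximable on $p$-uniform FOHGS: (a) $P_{\mathrm{NS}}$ in symmetric games; (b) $P_{\mathrm{IS}}$ in symmetric games; (c) $P_{\mathrm{IS}}$ and $P_{\mathrm{CIS}}$ in asymmetric games.
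\end{theorem}

\begin{proof}
Let $K$ be even and let $L\ge6$; both are constants chosen below.
The coalition $C_0\in\gamma$ consists of the vertices of $H$ and $L$ \emph{anchors}.
The anchors are known friends of one another, and each vertex regards each anchor as a stranger.

For each edge $\{v,w\}$, the partition $\gamma$ has $K$ further coalitions, each with one \emph{guest} $g$ and $L-2$ \emph{hosts}.
The hosts of such a coalition are mutual known friends with one another and with $v$ and $w$.
The guest regards one of her hosts as a known friend.
Both $v$ and $w$ regard $g$ as a stranger, and we call $g$ a guest of $v$ and of $w$.
The three cases differ as follows, and all remaining relations are enmity.
\begin{enumerate}
\item[(a)] Make all the relations above symmetric.
\item[(b)] Do the same, and make $g$ a mutual known friend of everyone in $C_0\setminus\{v,w\}$.
\item[(c)] Let $g$ regard everyone in $C_0$ as a known friend, and let everyone in $C_0\setminus\{v,w\}$ regard $g$ as a known friend.
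\end{enumerate}

Anchors and hosts have at least three friends at home and at most two in any other coalition, so they never deviate.

A guest $g$ has one friend and $L-3$ enemies at home, so she can gain only by joining $C_0$.
In (a) she gains exactly when both $v$ and $w$ like her, since with one friend in $C_0$ she would have more enemies there.
In (b) and (c) she always gains, and is admitted exactly when both $v$ and $w$ like her.
In (c) no host likes her, so she may leave.

Suppose that a vertex $v$ likes $a$ anchors.
She has at least $h-1\ge3$ enemies at home.
She gains by joining a guest of hers whom she likes exactly when $a\le L-1$.
She gains by joining a guest of hers whom she does not like exactly when $a\le L-2$.
In (b) only moves of the first kind are permitted.
In (c) both kinds are permitted, and nobody in $C_0$ can stop her leaving.
If $a=0$ she deviates to $\emptyset$, and if $a\ge1$ she has no other permitted deviation.

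Call $v$ \emph{content} if $a=L$.
Call her \emph{restless} if $a=L-1$ in cases (a) and (c), or if $1\le a\le L-1$ in case (b).
We have shown that $\gamma$ is stable exactly when every vertex is content or restless, no restless vertex likes a guest of hers, and no guest is liked by both of her vertices.

Put $q=1-p$.
The ratio $R_L=\Pr[v\text{ restless}]/\Pr[v\text{ content}]$ is $Lq/p$ in (a) and (c), and $(1-p^L-q^L)/p^L$ in (b).
A guest with zero, one or two restless vertices meets the conditions with probability $1-p^2$, $q$ or $q^2$, respectively.
Let $A$ range over the possible sets of restless vertices, and let $e(A)$ count the edges inside $A$.
The stability probability is
\[
p^{Lh}(1-p^2)^{Km}\sum_{A}\lambda^{|A|}\theta^{-2e(A)},
\qquad \lambda=\frac{R_L}{(1+p)^{3K}},\quad\theta=(1-p^2)^{-K/2}.
\]
The cut defined by $A$ has size $\operatorname{cut}(A)=3|A|-2e(A)$, so the summand equals $(\lambda/\theta^3)^{|A|}\theta^{\operatorname{cut}(A)}$.

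We have $R_L\to\infty$, and $R_{L+1}/R_L\le B_0$ for all $L\ge6$, where $B_0$ depends only on $p$.
For each large $K$ we can thus choose $L$ with $1\le\lambda/\theta^3\le B_0$.
The sum then lies between $\theta^{\mc(H)}$ and $(2B_0)^h\theta^{\mc(H)}$.
For large $K$, Lemma~\ref{lem:gap} applies with $B=2B_0$. \qed
\end{proof}

Only one enemy-oriented case is hard.

\begin{proposition}\label{prop:cis}
$P_{\mathrm{CIS}}$ is inapproximable on asymmetric EOHGS, even with coalitions of size two and only two fixed values of $p_{ij}$.
\end{proposition}

\begin{proof}
Fix an integer $\theta$ with $\theta^{\varepsilon_0}\ge6$, and put $\xi=1/(1+\theta^3)$.
Each vertex $v$ of $H$ gives a coalition $\{v_0,v_1\}$ whose members regard each other as strangers, with probability $\xi$ in each direction.
For each edge, name its ends $v$ and $w$, and do the following for $t\in\{0,1\}$.
Make $v_t$ and $w_t$ mutual known friends.
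Let $w_{1-t}$ regard $v_t$ as a known friend, and let $v_t$ regard $w_{1-t}$ as a stranger with probability $1-1/\theta$.
All other relations are enmity.

If neither member of a coalition likes the other, then either can leave to be alone, and the partition is not CIS.
If both do, neither may leave, and we write $\sigma_v=*$.
Otherwise some $v_t$ likes her partner and is not liked back, and we write $\sigma_v=t$.
Then only $v_t$ may leave.
She has a permitted deviation exactly when she and $w_{1-t}$ like each other for some neighbor $w$ of $v$.

So $P_{\mathrm{CIS}}$ is a sum of products over $\sigma\in\{0,1,*\}^{V(H)}$.
A vertex contributes $\xi^2$ in state $*$ and $\xi(1-\xi)$ otherwise.
An edge contributes $1$ if both ends have state $*$, $\theta^{-2}$ if they have the same state in $\{0,1\}$, and $\theta^{-1}$ otherwise.
Changing one $*$ to $0$ multiplies the product by at least $\theta^{-3}(1-\xi)/\xi=1$.
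Without any $*$, the product is $(\xi(1-\xi))^h\theta^{\operatorname{cut}(\sigma)-2m}$.
Lemma~\ref{lem:gap} applies with $B=3$. \qed
\end{proof}

The remaining fourteen cases are tractable.

\begin{proposition}\label{prop:easy}
Parts 1 and 2 of Theorem~\ref{thm:main} hold.
\end{proposition}

\begin{proof}
For IR and NS in asymmetric games, whether $i$ deviates depends only on her own opinions.
The probability is therefore a product over agents.
The numbers of agents that $i$ likes in the different coalitions are independent, and their distributions can be computed by dynamic programming.
Given the number in $\gamma(i)$, the probability that she stays is a product over her possible destinations.

In an EOHGS, an agent with an enemy in her coalition prefers to be alone.
So IR and INS each hold exactly when all agents like all their partners.
The probability of this is a product.
This proves part 1.

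For INS in symmetric FOHGS, use Lemma~\ref{lem:strong}, contract the known friendships in each coalition, and apply (F1).

The last six cases reduce to monotone CNF formulas whose variables are independent, are true with probability at least $\delta$, and occur at most twice.
Such a formula is an instance of (F2), with clauses as vertices and variables as edges.
The variables private to a clause are merged into one edge, which leads to a new vertex that also has a pendant neighbor.
The pendant edge must be kept, so it only contributes a known factor.
We list the clauses, with known relations substituted as constants.
\begin{itemize}
\item \emph{IR in symmetric FOHGS.} Each member of a coalition of size at least two has a friend in it.
\item \emph{CIS in symmetric FOHGS and EOHGS.} The same clauses apply, since an agent with partners is held back if one of them is a friend, and otherwise leaves to be alone. In addition, for each singleton $\{i\}\in\gamma$ and each other $C\in\gamma$, some member of $C$ is an enemy of $i$.
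\item \emph{NS in symmetric EOHGS, and IS in all EOHGS.} The partition must be IR, which depends only on pairs within coalitions. Given IR, for each $i$ and each $C\ne\gamma(i)$ with $|C|\ge|\gamma(i)|$, there must be some $j\in C$ such that $i$ and $j$ do not both like each other.
\end{itemize}
In each case the variable of a pair $\{i,j\}$ has a single sign, and it occurs in at most one clause of $i$ and one clause of $j$. \qed
\end{proof}

\section{Internal Stability Among Mutual Strangers}\label{sec:mutual}

An asymmetric game has \textbf{mutual strangers} if $(i,j)\in S$ implies $(j,i)\in S$.
The two opinions are still independent, and known friendships may still be one-sided.
The \textbf{circles} of a coalition are the weak components of the digraph of known friendships within it.

\begin{theorem}\label{thm:alg}
Consider asymmetric FOHGS with mutual strangers and $p_{ij}+p_{ji}\ge1$ for every stranger pair.
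If each coalition of $\gamma$ has at most $k$ circles, then $P_{\mathrm{INS}}(G,\gamma)$ can be estimated with relative error $\varepsilon$, with probability at least $3/4$, in time $3^k$ times a polynomial in the input size and $1/\varepsilon$.
In particular, there is an FPRAS when $k=O(\log n)$.
\end{theorem}

By Lemma~\ref{lem:strong} the probability is a product over coalitions, so we consider one coalition.
The idea is to remove the outcome in which two strangers both dislike each other.
Let $D^*$ contain the known friendships and, independently for each stranger pair, the arcs
\[
\begin{array}{ll}
i\to j\text{ only}&\text{with probability }1-p_{ji},\\
j\to i\text{ only}&\text{with probability }1-p_{ij},\\
\text{both}&\text{with probability }p_{ij}+p_{ji}-1.
\end{array}
\]
Each single arc has the same probability in $D^*$ as in $D$.

We identify a set $U$ of circles with its union.
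Let $W(U)$ be the product of $(1-p_{ij})(1-p_{ji})$ over the stranger pairs inside $U$, and for $U\ne\emptyset$ put
\[
s(U)=\frac{\Pr[D[U]\text{ strong}]}{W(U)},\qquad t(U)=\frac{\Pr[D^*[U]\text{ strong}]}{W(U)}.
\]
Let $\Gamma$ be the graph on the circles in which two circles are adjacent if a stranger pair joins them.
Note that $t(U)=0$ if $\Gamma[U]$ is disconnected.
The proof of Theorem~\ref{thm:alg} relies on the following variant of the result of \cite{CL} on strong orientations, which we prove in Appendix~A.

\begin{lemma}\label{lem:star}
There is an FPRAS for $t(U)$.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:alg}]
We express $s$ as a polynomial in the values of $t$ with nonnegative coefficients.

For a digraph $J$, let $\Omega(J,x)$ count the maps $f$ from its vertices to $\{1,\dots,x\}$ with $f(i)\le f(j)$ for every arc $i\to j$.
This is the order polynomial of the poset of strong components of $J$.
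If there are $c$ components, Stanley's reciprocity theorem \cite{Sta} says that $(-1)^c\Omega(J,-x)$ counts the strictly order-preserving maps of this poset to $\{1,\dots,x\}$.
Thus $\Omega(J,-1)=(-1)^c$ if no arc joins two strong components, and $\Omega(J,-1)=0$ otherwise.

A fixed map $f$ forbids at most one of the two arcs of each stranger pair.
It is therefore equally likely to be counted for $D[U]$ and for $D^*[U]$.
So $\mathbb E\,\Omega(D[U],x)=\mathbb E\,\Omega(D^*[U],x)$ for all positive integers $x$, and hence for $x=-1$.

We evaluate the two sides at $-1$.
For $D[U]$, we sum over its partition $\pi$ into weak components, which are unions of circles.
There are no arcs between the blocks of $\pi$ with probability $W(U)/\prod_{B\in\pi}W(B)$.
The weak components of $D^*[U]$ are always the components of $\Gamma[U]$.
Dividing by $W(U)$ gives
\begin{equation}\label{eq:st}
\sum_{\pi\text{ partition of }U}\ \prod_{B\in\pi}\bigl(-s(B)\bigr)
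=\Phi(U):=\prod_{B\text{ component of }\Gamma[U]}\bigl(-t(B)\bigr).
\end{equation}

We solve \eqref{eq:st} by the classical Mayer expansion.
Take commuting variables $y_u$ with $y_u^2=0$, one per circle, and write $y^U=\prod_{u\in U}y_u$.
Multiply \eqref{eq:st} by $y^U$ and sum over all $U$, including $\emptyset$.
The left side becomes $\exp(-\sum_{U\ne\emptyset}s(U)y^U)$.
For a family $\pi$ of disjoint nonempty sets of circles, let $\Gamma_\pi$ be the graph on $\pi$ that joins two sets if $\Gamma$ has an edge between them.
The right side becomes
\[
\sum_{\pi}\ \sum_{A\subseteq E(\Gamma_\pi)}(-1)^{|A|}\prod_{B\in\pi}\bigl(-t(B)y^B\bigr),
\]
because $\sum_A(-1)^{|A|}$ is $1$ if $\Gamma_\pi$ has no edges and $0$ otherwise.
Each term factors over the components of the graph $(\pi,A)$.
The sum is therefore the exponential of its part with $(\pi,A)$ nonempty and connected.
Taking logarithms yields
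\begin{equation}\label{eq:pos}
s(U)=\sum_{\pi\text{ partition of }U}a_\pi\prod_{B\in\pi}t(B),
\qquad
a_\pi=(-1)^{|\pi|-1}\!\!\sum_{\substack{A\subseteq E(\Gamma_\pi)\\(\pi,A)\text{ connected}}}\!\!(-1)^{|A|}.
\end{equation}
The last sum is the linear coefficient of the chromatic polynomial of $\Gamma_\pi$.
The coefficients of a chromatic polynomial alternate in sign, so $a_\pi\ge0$.

The algorithm estimates $t(U)$ with relative error $\varepsilon'$ for each connected $U$, and sets the other values to $0$.
It takes medians so that all estimates succeed together, and rounds them to a common denominator of polynomial length.
It then solves \eqref{eq:st} exactly, with the estimates in place of $t$.
For this it fixes a circle $u$ in each $U$ and uses the recurrence
\[
s(U)=-\Phi(U)-\sum_{u\in B\subsetneq U}s(B)\,\Phi(U\setminus B),
\]
which takes $O(3^k)$ operations on numbers of polynomial length.

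The derivation of \eqref{eq:pos} from \eqref{eq:st} is valid for any $t$ that vanishes on disconnected sets.
So the output is the right side of \eqref{eq:pos} evaluated at the estimates.
This polynomial has nonnegative coefficients and degree at most $k$, so the output lies between $(1-\varepsilon')^ks(U)$ and $(1+\varepsilon')^ks(U)$.
All coalitions together have at most $n$ circles, and $\varepsilon'=\varepsilon/(2n)$ suffices. \qed
\end{proof}

Some lower bound on the probabilities is needed, even with a single circle.

\begin{theorem}\label{thm:small}
There is $p_0>0$ such that, for every fixed rational $p\in(0,p_0]$, the probability $P_{\mathrm{INS}}(G,\{N\})$ is inapproximable on $p$-uniform asymmetric FOHGS with mutual strangers in which $N$ is a single circle.
\end{theorem}

The proof, in Appendix~A, uses mutual strangers to imitate the links of Theorem~\ref{thm:ins}.
The imitation can also be crossed backwards, but for small $p$ this is too rare to close the gap.

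\section{Conclusions and Future Work}

We classified the approximability of the stability probability for five notions in symmetric and asymmetric FOHGS and EOHGS.
Symmetry can help or hurt: in friend-oriented games it makes internal stability tractable and Nash stability hard.
The hardness of internal stability also separates strongly connected reliability from all-terminal, two-terminal and root-to-all reliability, at every fixed rational arc probability.

Three questions remain.
For mutual strangers in a single circle, the complexity changes somewhere between $p_0$ and $1/2$, and we have not located the change.
For $p\ge1/2$, we do not know whether the factor $3^k$ in Theorem~\ref{thm:alg} can be removed.
Finally, Proposition~\ref{prop:cis} leaves open the complexity of CIS in asymmetric EOHGS at a given uniform $p$.

\begin{thebibliography}{99}

\bibitem{AK} Alimonti, P., Kann, V.: Some APX-completeness results for cubic graphs. Theoretical Computer Science \textbf{237}, 123--134 (2000)

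\bibitem{ALMSS} Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. Journal of the ACM \textbf{45}(3), 501--555 (1998)

\bibitem{AB} Awan, J., Bernardi, O.: Tutte polynomials for directed graphs. arXiv:1610.01839 (2016)

\bibitem{Aziz} Aziz, H., Bir\'o, P., Gaspers, S., de Haan, R., Mattei, N., Rastegari, B.: Stable matching with uncertain linear preferences. arXiv:1607.02917 (2016)

\bibitem{BL} Brown, J.I., Li, X.: The strongly connected reliability of complete digraphs. Networks \textbf{45}(3) (2005)

\bibitem{BK} Bullinger, M., Kraiczy, S.: Stability in random hedonic games. arXiv:2406.01373 (2024)

\bibitem{CCRS} Chen, J., Cs\'aji, G., Roy, S., Simola, S.: Hedonic games with friends, enemies, and neutrals: Resolving open questions and fine-grained complexity. In: Proc. 22nd AAMAS, pp. 251--259 (2023)

\bibitem{CL} Chen, X., Liu, K.: An FPRAS for counting common bases of two matroids. arXiv:2610.06724 (2026)

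\bibitem{DBHS} Dimitrov, D., Borm, P., Hendrickx, R., Sung, S.C.: Simple priorities and core stability in hedonic games. Social Choice and Welfare \textbf{26}(2), 421--433 (2006)

\bibitem{FFG} Feng, W., Fu, Y., Guo, H.: Approximating two-terminal network reliability. arXiv:2608.02523 (2026)

\bibitem{GJ} Guo, H., Jerrum, M.: A polynomial-time approximation algorithm for all-terminal network reliability. SIAM Journal on Computing \textbf{48}(3), 964--978 (2019)

\bibitem{Har} Harris, T.E.: A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philosophical Society \textbf{56}, 13--20 (1960)

\bibitem{LLZ} Liu, J., Lu, P., Zhang, C.: FPTAS for counting weighted edge covers. In: Proc. 22nd European Symposium on Algorithms (2014)

\bibitem{OAI} OpenAI: Approximate counting of common bases of two matroids. Preprint, github.com/openai/math (2026)

\bibitem{SY} Schlueter, T.J., Yokoo, M.: Friend- and enemy-oriented hedonic games with strangers. arXiv:2409.16579 (2024)

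\bibitem{Sta} Stanley, R.P.: Enumerative Combinatorics, vol.~1, 2nd edn., Section~3.15. Cambridge University Press (2012)

\bibitem{TH} Trivedi, P., Hemachandra, N.: Noise robust core-stable coalitions of hedonic games. arXiv:2109.07738 (2021)

\end{thebibliography}

\appendix
\section{Appendix A: Section~\ref{sec:mutual} Proofs}

\begin{proof}[of Lemma~\ref{lem:star}]
We represent the strong outcomes of $D^*[U]$ as the common bases of two matroids.
Let $J$ be the multigraph on the agents of $U$ with one edge for each known arc and one for each stranger pair.
We may assume that $J$ is connected and has $d\ge1$ edges.
Give each edge $e$ a reference direction $u\to v$, using its own direction for a known arc.
A stranger pair has up to three \emph{states} of positive probability: forward, backward and both.
A known arc has only the forward state.

Take as parameters a real circulation $c$ on $J$, with values of either sign, and a real number $b_e$ for each edge.
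Give each state of $e$ the arc weights
\[
(w^+,w^-)=(c_e,0)\ \text{if forward},\quad(0,-c_e)\ \text{if backward},\quad(c_e+b_e,b_e)\ \text{if both},
\]
where $w^+$ belongs to $u\to v$ and $w^-$ to $v\to u$.
In all cases $w^+-w^-=c_e$.

Fix an agent $r$.
Let $\mathcal V$ be the space of pairs $(f,\varphi)$, where $f$ is a circulation on $J$ and $\varphi$ is a real function on the agents with $\varphi_r=0$.
Since $J$ is connected, $\dim\mathcal V=d$.
To each state of $e$ assign the linear form $f_e-w^+\varphi_u+w^-\varphi_v$ on $\mathcal V$.

Select one state per edge.
Let $Q$ be the matrix whose entry $Q_{vu}$, for $u\ne v$, is the total weight of the selected arcs $u\to v$, with the diagonal chosen so that all columns sum to zero.
Its rows also sum to zero, because $c$ is a circulation.
The flow $f_e=w^+\varphi_u-w^-\varphi_v$ has net inflow $(Q\varphi)_v$ at each agent $v$.
So the $d$ selected forms are independent exactly when $\ker Q$ consists of the constant vectors.

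Suppose that the selected digraph is not strong.
Then some nonempty proper set $X$ has no entering arc, and $Q$ is block triangular.
The block on $X$ has zero row sums and the other block has zero column sums, so $0$ is a multiple root of the characteristic polynomial.
If $\ker Q$ were spanned by $\mathbf 1$, there would be a $\varphi$ with $Q\varphi=\mathbf 1$.
This contradicts $\mathbf 1^{\top}Q=0$.
The forms are therefore dependent for all $(c,b)$.

Suppose instead that the selected digraph is strong.
Then it carries a circulation that is positive on every arc, and we can choose $(c,b)$ so that the weights equal this circulation.
The equation $Q\varphi=0$ makes each $\varphi_v$ a positively weighted average over the in-neighbors of $v$.
The maximum of $\varphi$ thus spreads to all agents, and $\varphi$ is constant.
So the determinant of the forms is a nonzero polynomial in $(c,b)$, of degree at most $d$.

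Choose the $b_e$, and the coordinates of $c$ in a cycle basis, independently and uniformly from $\{1,\dots,100d3^d\}$.
There are at most $3^d$ selections.
By the Schwartz--Zippel lemma, with probability at least $0.99$ the determinant is nonzero for every strong one.
If all the forms together have rank less than $d$, return $0$.
Otherwise the strong selections are the common bases of their linear matroid and the partition matroid that picks one state per edge.
Apply (F3), with the state probabilities as weights and success probability boosted to $0.9$, and divide by $W(U)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:small}]
Assume $p\le1/2$.
We modify the construction of Theorem~\ref{thm:ins}, without the final restrictions.

Replace each step or exit $i\to j$ by $\lceil1/p\rceil$ new agents, each a mutual known friend of $i$ and a mutual stranger of $j$.
Agent $j$ already reaches $i$ by known arcs, so her opinions of the new agents do not affect reachability.
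The gadget acts as an arc $i\to j$ that is open with probability $\rho=1-(1-p)^{\lceil1/p\rceil}\in[1/2,7/8]$.

Replace each link $z'\to z$ by two new agents $w$ and $w'$.
Add the known arcs $w\to z$, $z\to w'$ and $w'\to z$, and make $\{z',w\}$ and $\{w',w\}$ pairs of mutual strangers.
Now all strangers are mutual, and $N$ is a single circle.

For $D$ to be strong, someone must like $w$, which has probability $p(2-p)$.
Condition on this event for every link.
This divides the stability probability by $(p(2-p))^M$ and keeps different gadgets independent.
The gadget provides a path from $z'$ to $z$ exactly when $z'$ likes $w$.
We then call the link open, and this has probability $\tau=1/(2-p)\in[1/2,2/3]$.
The gadget provides a path from $z$ to $z'$ exactly when $w'$ likes $w$ and $w$ likes $z'$.
We then say that the link \emph{leaks}, and this has probability $p/(2-p)\le p$.

Thus $D$ is strong exactly when the digraph of Theorem~\ref{thm:ins}, with a reverse arc added for each leaking link, is strong.
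Each event $A_\sigma$ still implies this.
Equation~\eqref{eq:A} holds with $\theta\ge(1+1/288)^K$, so we can fix $K$, independently of $p$, such that $\theta^{\varepsilon_0}\ge24$.

For the upper bound, suppose that $D$ is strong and let $\Lambda$ be the set of leaking links.
Call a variable \emph{touched} if one of its probes lies on a link of $\Lambda$.
A reverse arc neither enters a left probe nor leaves a right probe, so (ii) still holds.
The argument for (i) still applies to each untouched variable.
Hence for some $\sigma$ the following event $A_{\sigma,\Lambda}$ occurs: the selected routes of the untouched variables are open, and (ii) holds for the links outside $\Lambda$.

For a fixed set $\Lambda$, this event is independent of the gadgets of the links in $\Lambda$, which all leak with probability at most $p^{|\Lambda|}$.
The event implies $A_\sigma$ if, in addition, the links in $\Lambda$ and the selected routes of the touched variables are open.
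These are at most $(6K+3)|\Lambda|$ arcs, each open with probability at least $1/2$.
Increasing events of independent variables are positively correlated \cite{Har}, so
\[
\Pr[A_{\sigma,\Lambda}]\le2^{(6K+3)|\Lambda|}\Pr[A_\sigma].
\]
Summing over $\Lambda$ and $\sigma$ gives
\[
\Pr[D\text{ strong}]\le\bigl(1+2^{6K+3}p\bigr)^{6Kh}\sum_\sigma\Pr[A_\sigma].
\]
Choose $p_0\in(0,1/2]$ with $(1+2^{6K+3}p_0)^{6K}\le2$.
For $p\le p_0$ the right side is at most $12^h\max_\sigma\Pr[A_\sigma]$.
For fixed $p$ there are $O(h)$ agents, and Lemma~\ref{lem:gap} applies with $B=12$. \qed
\end{proof}

\end{document}
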